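# Last-Iterate Convergence in Large Corrupted Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-player zero-sum game with at most $m$ actions per player, uncoupled learning dynamics can keep the Nash gap of round $t$ below $O(\log m/t)$. When strategies and observed utility vectors are corrupted by a total amount $C$, the time average of play is known to converge at rate $\widetilde O((1+C)/t)$. We determine what happens to the strategies themselves. The following upper bounds omit factors $(mt)^{o(1)}$.

Given $m$ and a corruption budget $C\ge1$, we construct deterministic uncoupled dynamics whose suggested strategies have gap at most $(C/t)^{2/3}$ in every round. The exponent $2/3$ is optimal in large games: no deterministic dynamics, even centralized ones, achieve a larger exponent with subpolynomial dependence on $m$, already for one unit of corruption in the utilities.

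We also construct dynamics that do not know $C$ and have gap at most $1/t+\sum_{s<t}c_s/(t-s)$, where $c_s$ is the corruption in round $s$. The dynamic regret of both players is then at most $1+C$, which is optimal up to the omitted factors.

## 1 Introduction

No-regret learning lets players approach an equilibrium of a game that none of them knows. In two-player zero-sum games, small regret makes the average play an approximate Nash equilibrium (Freund and Schapire, 1999). Optimistic algorithms achieve this at rate $O(\log m/t)$, where $m$ bounds the number of actions (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015). The logarithmic dependence on $m$ is what makes these guarantees useful in large games.

Tsuchiya, Ito, and Luo (2025) asked how fast an equilibrium can be reached when players deviate from the prescribed algorithm and observe perturbed utilities. In their *corrupted regime*, total corruption $C$ changes the rate only to $\widetilde O((1+C)/t)$.

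This guarantee concerns the time average, which the players never actually play. Indeed, the iterates of optimistic Hedge can converge arbitrarily slowly even without corruption (Cai et al., 2024). In the honest regime, Cai et al. (2025) obtained gap $O(\log m/t)$ in every round by playing the running average. Their method multiplies the observation of round $t$ by $t$, and it multiplies any corruption by the same factor. It is therefore natural to ask whether actual play can be as robust as its average.

**Our contributions.** We show that it cannot, and we identify the optimal exponent. We write $\Gamma$ for a factor of the form

$$\Gamma_t=(\log m)^{O(1)}\exp\Big(O\big(\sqrt{\log t\cdot\log\log(mt)}\big)\Big).$$

For each fixed $\epsilon\in(0,1)$, this is $O\big(t^\epsilon(\log m)^{O(1/\epsilon)}\big)$.

**Table 1:** Nash gap after $t$ rounds. Bounds for every round refer to the suggested strategies.

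| References | Applies to | Honest | Corrupted | Needs $C$ |
|---|---|---|---|---|
| Tsuchiya et al. (2025) | average | $\log m/t$ | $\widetilde O((1+C)/t)$ | no |
| Cai and Zheng (2023) | every round | $\mathrm{poly}(m)/t$ | N/A | N/A |
| Cai et al. (2025) | every round | $\log m/t$ | N/A | N/A |
| This work (Theorem 4) | every round | $\Gamma(C/t)^{2/3}$ | $\Gamma(C/t)^{2/3}$ | yes |
| This work (Theorem 8) | every round | $\Gamma/t$ | $\Gamma\big(\frac1t+\sum_{s<t}\frac{c_s}{t-s}\big)$ | no |

**Known corruption level.** Our main result is the following.

**Theorem 1** (Informal version of Theorems 4 and 11). *Given $m$ and a corruption budget $C\ge1$, there are deterministic uncoupled dynamics whose suggestion in every round $t$ has gap at most $\Gamma_t(C/t)^{2/3}$. For $\beta>2/3$, no deterministic dynamics guarantee gap $m^{o(1)}t^{-\beta}$ in every round, even if they are centralized and $C=1$.*

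The intuition for $2/3$ is as follows. Suppose that $C=1$ and that the players must keep the gap below $\gamma^2$. They cannot move far in a new direction before checking that it is safe, and one unit of corruption can falsify this check for about $\gamma^{-2}$ rounds. The same budget can hide a chain of $1/\gamma$ weak interactions, each of which appears only after the previous one has been checked. Hence $t\gtrsim\gamma^{-3}$. Our dynamics match this by using about $1/\gamma$ checked moves and doing all other work with moves too small to need checking.

**Unknown corruption level.** The lower bound concerns the worst round. Our second result shows that typical rounds can be almost as good as the time average.

**Theorem 2** (Informal version of Theorem 8). *Given only $m$, there are deterministic uncoupled dynamics whose suggestion in round $t$ has gap at most $\Gamma_t\big(1/t+\sum_{s<t}c_s/(t-s)\big)$. Each player's dynamic regret after $T$ rounds is at most $\Gamma_T(1+C)$.*

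Dynamic regret compares a player with the best response in each round. Its linear dependence on $C$ is unavoidable (Theorem 11).

In both dynamics, a player's suggestions depend only on the stated parameters and on that player's own observations. There is no side channel, although the first dynamics use play itself to send signals. We do not claim the $\sqrt C$ external regret against a deviating opponent that Tsuchiya et al. (2025) obtain. Appendix A discusses further related work and the origins of our tools.

## 2 Preliminaries

**Notation and conventions.** We write $\Delta_d$ for the probability simplex in $\mathbb R^d$ and $e_i$ for a standard basis vector. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and logarithms in asymptotic bounds are taken to be at least $1$.

### 2.1 Two-player zero-sum games

Let $A\in[-1,1]^{m_x\times m_y}$ with $m_x,m_y\le m$. The $x$-player maximizes $x^\top Ay$ and the $y$-player minimizes it. For $z=(x,y)\in\mathcal Z=\Delta_{m_x}\times\Delta_{m_y}$, let $F(z)=(-Ay,A^\top x)$ and

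$$\mathrm{Gap}(z)=\max_i(Ay)_i-\min_j(A^\top x)_j=\max_{u\in\mathcal Z}\langle F(z),z-u\rangle .$$

The map $F$ is linear, and $\langle F(h),h\rangle=0$ for every vector $h$. The gap is convex and lies in $[0,2]$. It is the sum of the two players' nonnegative *shares*, $\max_i(Ay)_i-x^\top Ay$ and $x^\top Ay-\min_j(A^\top x)_j$.

Set $q=2+\lceil\log_2m\rceil$ and $1/p+1/q=1$. We use the norm $\|z\|=(\|x\|_p^2+\|y\|_p^2)^{1/2}$ and its dual $\|\cdot\|_*$. Since $m^{1/q}\le2$,

$$\|F(h)\|_*\le4\|h\|,\qquad \mathrm{diam}\,\mathcal Z\le3,\qquad|\mathrm{Gap}(z)-\mathrm{Gap}(z')|\le3\|z-z'\|. \tag{1}$$

Let $\psi(z)=\frac q2\|z\|^2$. The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ (Ball et al., 1994), so $\psi$ is $1$-strongly convex. Moreover, $\|\nabla\psi(z)\|_*=q\|z\|$, and $0\le\psi\le q$ on $\mathcal Z$.

### 2.2 Regularized games and proximal passes

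A *regularizer* is a continuously differentiable function $\varphi(z)=\varphi_x(x)+\varphi_y(y)$. If it is $\lambda$-strongly convex, the regularized game has a unique equilibrium $z_\varphi$, which minimizes $\langle F(z_\varphi),\cdot\rangle+\varphi$ over $\mathcal Z$. Consequently, for all $z\in\mathcal Z$,

$$\langle F(z),z-z_\varphi\rangle+\varphi(z)-\varphi(z_\varphi)\ge\tfrac\lambda2\|z-z_\varphi\|^2,\qquad \mathrm{Gap}(z_\varphi)\le3\|\nabla\varphi(z_\varphi)\|_*. \tag{2}$$

Define $\mathrm{Sub}_\varphi(z,f)=\max_{u\in\mathcal Z}\{\langle f,z-u\rangle+\varphi(z)-\varphi(u)\}$. This is also a sum of two nonnegative shares.

**Definition 1.** A pair $(z,f)$ with $z\in\mathcal Z$ is *$\delta$-accurate for $(\varphi,\lambda)$* if $\mathrm{Sub}_\varphi(z,f)\le\lambda\delta^2$ and $\|f-F(z)\|_*\le\lambda\delta$.

For such a pair, (2) shows that $d=\|z-z_\varphi\|$ satisfies $d^2/2\le\delta^2+\delta d$. Hence

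$$\|z-z_\varphi\|\le3\delta. \tag{3}$$

Both of our dynamics are built from one routine. Let $K=2^{13}q^2$. A *pass* for $(\varphi,\lambda)$ with *scale* $\rho$ and *center* $w\in\mathcal Z$ has $n=K\rho/\lambda$ steps; this number will always be an integer. Let $D$ be the Bregman divergence of $\psi(\cdot-w)$, and let $v_0=w$. Step $j$ forms $\varphi_j=\varphi+\rho D(\cdot,v_{j-1})$, obtains a pair $(z_j,f_j)$, and sets

$$v_j=\arg\min_{u\in\mathcal Z}\{\langle f_j,u\rangle+\varphi_j(u)\}.$$

The pass outputs the average $(\bar z,\bar f)$ of the $n$ pairs. There are two kinds of steps, each with an associated error $\delta_j$.

- A *solver step* takes any pair that is $\delta_j$-accurate for $(\varphi_j,\rho)$.
- An *extragradient step* requires $\rho=8$. It queries an estimate $f_j'$ of $F(v_{j-1})$, lets $z_j$ minimize $\langle f_j',\cdot\rangle+\varphi_j$ over $\mathcal Z$, and queries an estimate $f_j$ of $F(z_j)$. Here $8\delta_j=\|f_j'-F(v_{j-1})\|_*+\|f_j-F(z_j)\|_*$.

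All minimizations and averages split between the two players.

**Lemma 3.** *Let $R_j=\sqrt q\|w-z_\varphi\|+2\sum_{i\le j}\delta_i$.*

*(a) We have $\|v_j-z_\varphi\|\le R_j$, $\|z_{\varphi_j}-z_\varphi\|\le R_{j-1}$, and $\|z_j-z_\varphi\|\le3R_j$. In an extragradient step, the last bound holds even if the error of the second query is omitted from $\delta_j$.*

*(b) The output is $\delta$-accurate for $(\varphi,\lambda)$ with $\delta=\frac1{12}\|w-z_\varphi\|+\frac16\sum_{j\le n}\delta_j$.*

The proof is in Appendix B.

## 3 The Corrupted Regime

We use the model of Tsuchiya et al. (2025). In round $t$:

1. The prescribed algorithms suggest $\hat z^{(t)}=(\hat x^{(t)},\hat y^{(t)})\in\mathcal Z$.
2. The players play some $z^{(t)}=(x^{(t)},y^{(t)})\in\mathcal Z$.
3. The $x$-player observes a vector $\tilde g^{(t)}$, and the $y$-player observes a vector $\tilde\ell^{(t)}$.

The corruption of the round is

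$$c_t=\|x^{(t)}-\hat x^{(t)}\|_1+\|y^{(t)}-\hat y^{(t)}\|_1+\|\tilde g^{(t)}-Ay^{(t)}\|_\infty+\|\tilde\ell^{(t)}-A^\top x^{(t)}\|_\infty .$$

It may be chosen adaptively. The honest regime is the case $c_t\equiv0$. The joint observation $\tilde F^{(t)}=(-\tilde g^{(t)},\tilde\ell^{(t)})$ satisfies

$$\|\tilde F^{(t)}-F(\hat z^{(t)})\|_\infty\le c_t,\qquad\|\tilde F^{(t)}-F(\hat z^{(t)})\|_*\le2c_t. \tag{4}$$

The played profile satisfies $\mathrm{Gap}(z^{(t)})\le\mathrm{Gap}(\hat z^{(t)})+c_t$. A player's *dynamic regret* $\mathrm{DReg}^T$ is the sum of that player's shares of $\mathrm{Gap}(z^{(t)})$ over $t\le T$.

## 4 Learning Dynamics for a Known Corruption Level

In this section, the players know a number $C\ge1$ that bounds the total corruption.

### 4.1 Learning dynamics

The dynamics run in epochs indexed by $\gamma=1,\frac12,\frac14,\dots$. Epoch $\gamma$ starts from a *base* $b=(b_x,b_y)$ with $\mathrm{Gap}(b)\le4\gamma^2$ and produces a new base with gap at most $\gamma^2$. The first base is uniform. Set

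$$P=2^{14}K^2q^2,\qquad\theta=\gamma^2/P,\qquad B=\lceil PC/\gamma^2\rceil,\qquad B'=\lceil PC/\gamma\rceil .$$

To *hold* a profile $z$ is to suggest it for $B$ rounds and average the observations. By (4), this estimates $F(z)$ within $\theta$ in $\ell_\infty$. Each epoch begins by holding $b$.

**Speaking.** Whether a move is safe is observed by the opponent, so the players need to signal to each other. However, a signal is itself a move whose safety is unknown. The following recursion breaks this circle.

Let $L=\lceil\sqrt{\log_2\gamma^{-2}}\rceil$ and $s_l=\min\{1,2^{Ll}\gamma^2\}$, so that $s_0=\gamma^2$ and $s_L=s_{L+1}=1$. We describe the procedure with the $y$-player as speaker. For the $x$-player, exchange the roles and replace $A$ by $-A^\top$.

For a strategy $u$ of the speaker, let $h(u)=A(u-b_y)$. From its estimate of $A^\top b_x$, the speaker computes an estimate $\hat\kappa$ of $\langle b_x,h(u)\rangle$, with error at most $2\theta$.

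$\mathrm{Speak}_k(u)$ does the following for $l=0,\dots,k$.

1. Hold $(b_x,\,b_y+s_l(u-b_y))$, or hold $b$ if the speaker has *stopped*. The listener subtracts its estimate of $Ab_y$ from its average observation and calls the result $\hat h$. It *hears* the call if $\|\hat h\|_\infty\ge3\theta$ for at least one $l$.
2. If $l<k$, the listener looks for an action $i$ with $|\hat h_i-\langle b_x,\hat h\rangle|\ge14\theta$. If there is one, it *replies* by setting $u'=e_i$. Otherwise it sets $u'=b_x$. The players then run $\mathrm{Speak}_l(u')$ with their roles exchanged. The original speaker stops if it hears this nested call or if $s_l\hat\kappa\ge7\theta$.

The schedule is fixed in advance and contains $2^{k+1}-1$ holds.

**Handshake.** Each player in turn runs $\mathrm{Speak}_{L+1}$ with a pure best response to its estimate at $b$. If neither of these two calls receives a reply, the pair of best responses becomes the new base and the epoch ends. Otherwise, Lemma 5 shows that the players can exchange bits, and they continue as follows.

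**Measuring a profile.** Write $z^s=(1-s)b+sz$. The procedure $\mathrm{Measure}(z)$ holds $b$, and then holds $z^s$ for $s=\gamma^2,2\gamma^2,4\gamma^2,\dots$, ending at $s=1$ at the latest.

After a hold with $s<1$, each player uses the identity $F(z^{2s})=2F(z^s)-F(b)$ to estimate its share of $\mathrm{Gap}(z^{2s})$. They exchange one bit each, and proceed to $2s$ only if both estimates are at most $6\gamma^2$. The procedure returns the last weight $s$ that was held, together with the estimate of $F(z)$ given by $F(z)=(F(z^s)-(1-s)F(b))/s$.

**The outer pass.** Let $\lambda=\gamma^2/(3q)$. The players run one pass for $(\lambda\psi,\lambda)$ with scale $\gamma$ and uniform center. It has $n=3Kq/\gamma$ solver steps, and its output $\bar z$ is the new base. To carry out a step with regularizer $\phi$, the players repeat the following attempt until one is accepted.

**An attempt.** Let $I=\lceil\log_2n\rceil$ and $\epsilon_i=2^{-i}$, and let $w_0$ be uniform. For $i=0,\dots,I-1$, run $\mathrm{Measure}(w_i)$. Then run a pass of extragradient steps for $(\phi,\gamma)$ with center $w_i$, and call its output $(w_{i+1},\bar f_{i+1})$.

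A query at $z$ in this pass is answered as follows.

1. Each player writes its block of $z-w_i$ as $15q\epsilon_i(u^+-u^-)$, where $u^\pm$ are strategies. This is possible when the block has $\ell_1$-norm at most $30q\epsilon_i$. Otherwise the player takes both $u^\pm$ to be uniform.
2. The two profiles $(1-\gamma^2)b+\gamma^2u^\pm$ are suggested for $B'$ rounds each.
3. The answer is the measured value of $F(w_i)$, plus $15q\epsilon_i/\gamma^2$ times the difference of the two average observations.

Finally, run $\mathrm{Measure}(w_I)$, obtaining a weight $s$ and an estimate $f$. The players exchange one bit each and *accept* $(w_I,\bar f_I)$ if all of the following hold:

- $s\ge\gamma/(44q)$;
- each block of $f-\bar f_I$ has $\ell_q$-norm at most $2\gamma\epsilon_I$;
- each share of $\mathrm{Sub}_\phi(w_I,\bar f_I)$ is at most $\gamma\epsilon_I^2$.

### 4.2 Gap bounds and analysis

**Theorem 4.** *Let $C\ge1$. In every round $t$ with $\sum_{s<t}c_s\le C$, the dynamics above satisfy*

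$$\mathrm{Gap}(\hat z^{(t)})\le(\log m)^{O(1)}\,2^{O(\sqrt{\log t})}\,(C/t)^{2/3}.$$

Later corruption does not affect $\hat z^{(t)}$, so we may assume that the total corruption is at most $C$. The next three lemmas concern one epoch with $\mathrm{Gap}(b)\le4\gamma^2$.

**Lemma 5** (Safe signaling). *Every profile suggested by $\mathrm{Speak}$ has gap at most $6\cdot2^L\gamma^2$. The players agree on the outcome of the handshake. If there is no reply, the new base has gap at most $\gamma^2$. Otherwise, either player can send a bit without error using one call of $\mathrm{Speak}_L$.*

*Proof.* At level $l$, the vector $\hat h$ is within $2\theta$ of $s_lh(u)$, or within $2\theta$ of $0$ if the speaker has stopped. In particular, a call with $u=b_y$ is never heard, and a stopped speaker receives no reply.

A reply $u'=e_i$ at level $l$ implies $s_l|(e_i-b_x)^\top A(u-b_y)|\ge10\theta$. Both differences have $\ell_1$-norm at most $2$, so

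$$s_l\|h(u)\|_\infty\ge5\theta\quad\text{and}\quad s_l\|h(u')\|_\infty\ge5\theta. \tag{5}$$

We claim that $\mathrm{Speak}_k(u)$ is heard whenever $s_k\|h(u)\|_\infty\ge5\theta$, and prove this by induction on $k$. By (5) and the induction hypothesis, the speaker hears a nested call if and only if the listener replied. Thus either reason for stopping at level $l$ implies $s_l\|h(u)\|_\infty\ge5\theta$, in which case the listener has already heard the call. A speaker who never stops uses the weight $s_k$ and is heard then. This proves the claim.

The profile held at level $l$ has gap at most $4\gamma^2+s_l\max_ih_i(u)$ if the speaker has not stopped. For $l=0$, this is at most $6\gamma^2$. If the speaker does not stop at level $l$, there was no reply and $s_l\hat\kappa<7\theta$. Hence

$$s_l\max_ih_i(u)\le s_l\langle b_x,h(u)\rangle+18\theta\le27\theta .$$

Since $s_{l+1}\le2^Ls_l$, the gap bound holds at the next level.

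Both players know whether a reply occurred in the handshake. If one did, then by (5) each player owns a strategy $u$ with $\|h(u)\|_\infty\ge5\theta$. It sends $1$ by speaking $u$, and sends $0$ by speaking its base strategy.

Suppose there was no reply, and let $(e_i,e_j)$ be the two best responses. A best response has $\hat\kappa\le0$, so neither speaker stopped. Level $L$ therefore gives $|(e_{i'}-b_x)^\top A(e_j-b_y)|\le18\theta$ for every $i'$. Consequently,

$$(e_{i'}-e_i)^\top Ae_j\le(e_{i'}-e_i)^\top Ab_y+36\theta\le38\theta .$$

The same holds for the other player, so $\mathrm{Gap}(e_i,e_j)\le76\theta\le\gamma^2$. ∎

**Lemma 6** (Safe measurement). *Apart from its signals, $\mathrm{Measure}(z)$ suggests only profiles with gap at most $14\gamma^2$. If the corruption during the call is at most $E$, its output $(s,f)$ satisfies*

$$\frac{\gamma^2}{s}\le\max\{\gamma^2,2\,\mathrm{Gap}(z)\},\qquad\|f-F(z)\|_*\le\frac{2E}{PC}\cdot\frac{\gamma^2}{s}.$$

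*Proof.* The profile with weight $\gamma^2$ has gap at most $6\gamma^2$ by convexity. Each extrapolated vector has $\ell_\infty$-error at most $3\theta$, so each estimated share has error at most $6\theta\le\gamma^2$. If the players proceed, the next profile therefore has gap at most $14\gamma^2$. If they stop at $s<1$, then

$$5\gamma^2\le\mathrm{Gap}(z^{2s})\le4\gamma^2+2s\,\mathrm{Gap}(z),$$

which gives the first inequality. By (4), the error of $f$ is at most $2E/(sB)$, which gives the second. ∎

**Lemma 7** (Attempts). *Let $E$ be the corruption during an attempt.*

*(a) If the attempt is accepted, its pair is $(3/n+E/C)$-accurate for $(\phi,\gamma)$.*

*(b) If $E\le\gamma C$, the attempt is accepted.*

*Proof.* (a) Recall that $\epsilon_I\le1/n$. The third test gives $\mathrm{Sub}_\phi(w_I,\bar f_I)\le2\gamma/n^2$. The first two tests and Lemma 6 give

$$\|\bar f_I-F(w_I)\|_*\le3\gamma\epsilon_I+\frac{88q\gamma E}{PC}\le\gamma\Big(\frac3n+\frac EC\Big).$$

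(b) The regularizer has the form $\phi=\lambda\psi+\gamma D(\cdot,v)$, so $\|\nabla\phi\|_*\le7q\gamma$ on $\mathcal Z$. By (2), $\mathrm{Gap}(z_\phi)\le21q\gamma$.

We show by induction that $\|w_i-z_\phi\|\le3\epsilon_i$. This holds for $i=0$ by (1). Assume it for $i$. Then $\mathrm{Gap}(w_i)\le21q\gamma+9\epsilon_i$. Since $\gamma=3Kq/n\le6Kq\epsilon_i$, we have

$$\max\{\gamma^2,2\,\mathrm{Gap}(w_i)\}\le256Kq^2\epsilon_i .$$

By Lemma 6, the measured value of $F(w_i)$ has error at most

$$\frac{2\gamma}{P}\cdot256Kq^2\epsilon_i=\frac{\gamma\epsilon_i}{32K}. \tag{6}$$

The pass makes $16K/\gamma$ queries, so this contributes at most $\epsilon_i/2$ to their total error. As long as every queried difference $z-w_i$ can be represented in the required form, the remaining errors sum to at most

$$\frac{15q\epsilon_i}{\gamma^2}\cdot\frac{2E}{B'}\le\frac{30q\epsilon_i}{P}\le\frac{\epsilon_i}2 .$$

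Conversely, suppose that the earlier queries of the pass have total error at most $\epsilon_i$. Lemma 3(a) places the next query within $15\sqrt q\,\epsilon_i$ of $w_i$. Each block of the difference then has $\ell_1$-norm at most $30q\epsilon_i$ and can be represented. Induction over the queries shows that their total error is at most $\epsilon_i$.

By Lemma 3(b), the output of the pass is $\epsilon_{i+1}$-accurate, because $\epsilon_i/4+\epsilon_i/6\le\epsilon_{i+1}$. Now (3) completes the induction on $i$.

In particular, $(w_I,\bar f_I)$ is $\epsilon_I$-accurate, so it passes the third test. Together with (6) for $i=I$, this gives the second test. Finally, $\mathrm{Gap}(w_I)\le22q\gamma$, so Lemma 6 gives the first test. ∎

*Proof of Theorem 4.* We first verify that the new base has gap at most $\gamma^2$. If the handshake receives no reply, this is Lemma 5. Otherwise, Lemma 7(a) gives $\sum_j\delta_j\le4$ in the outer pass. By Lemma 3(b), its output is $1$-accurate for $(\lambda\psi,\lambda)$. Hence

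$$\mathrm{Gap}(\bar z)\le\max_{u}\langle\bar f,\bar z-u\rangle+3\lambda\le\lambda(1+q+3)\le\gamma^2 .$$

The profiles used to answer queries have gap at most $6\gamma^2$ by convexity. With Lemmas 5 and 6, every suggestion in epoch $\gamma$ therefore has gap at most $14\cdot2^L\gamma^2$. This includes the suggestions made during rejected attempts.

By Lemma 7(b), at most $1/\gamma$ attempts are rejected, so the epoch has at most $2n$ attempts. Each attempt lasts

$$O\big(I\,(2^LB\log(2/\gamma)+KB'/\gamma)\big)\le q^{O(1)}2^{O(L)}C\gamma^{-2}$$

rounds. Summing over epochs, a round $t$ in epoch $\gamma$ satisfies $t\le q^{O(1)}2^{O(L)}C\gamma^{-3}$. Equivalently,

$$\gamma^2\le q^{O(1)}2^{O(L)}(C/t)^{2/3}.$$

If $\gamma<1$, the previous epoch contained a hold, so $\gamma^{-2}\le4t$. Thus $L=O(\sqrt{\log t})$, and the theorem follows. ∎

## 5 Corruption-Agnostic Learning Dynamics

We now assume no bound on the corruption. The dynamics of this section follow a fixed schedule and use no signals.

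### 5.1 Learning dynamics

Epoch $L=1,2,\dots$ has a base $b$, which is initially uniform, and parameters

$$M=K(L+1)^3,\qquad\Lambda=MK,\qquad r=\Lambda^L,\qquad\lambda_k=8r^{-k}\quad(0\le k\le L).$$

A *query at $z$ with weight $\sigma\in(0,1]$* takes two rounds, $t$ and $t+1$. The players suggest $(1-\sigma)b+\sigma z$ and then $b$. The answer is $f=(\tilde F^{(t)}-(1-\sigma)\tilde F^{(t+1)})/\sigma$. By (4),

$$\sigma\|f-F(z)\|_*\le2(c_t+c_{t+1}). \tag{7}$$

For $1\le k\le L$ and a $\lambda_k$-strongly convex regularizer $\varphi$, the procedure $\mathrm{Solve}_k(\varphi,\sigma)$ runs $M$ passes for $(\varphi,\lambda_k)$ with scale $\lambda_{k-1}$.

- The first center is uniform. Each later center is the point output by the previous pass.
- Pass $i$ has weight $\sigma_i=2^{i-M}\sigma$.
- If $k=1$, pass $i$ uses extragradient steps whose queries have weight $\sigma_i$.
- If $k\ge2$, step $j$ of pass $i$ calls $\mathrm{Solve}_{k-1}(\varphi_j,\sigma_i)$.

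The procedure returns the output of its last pass. It makes $N_k=2(\Lambda r)^k$ queries.

The epoch consists of the single call $\mathrm{Solve}_L(\lambda_L\psi,1)$. The next base is the average of the points queried with weight $1$. There are $N_L/M^L$ such queries.

The weights rise as the passes become more accurate. Inaccurate points are therefore played with small weight, while the final answer comes from queries that do not amplify corruption further.

### 5.2 Gap and dynamic regret bounds

Let $S_t=\sum_{s<t}c_s/(t-s)$.

**Theorem 8.** *There is a nondecreasing factor $\Gamma_t=(\log m)^{O(1)}\exp\big(O(\sqrt{\log t\cdot\log\log(mt)})\big)$ such that, for every corruption sequence and all $t,T\ge1$,*

$$\mathrm{Gap}(\hat z^{(t)})\le\Gamma_t\Big(\frac1t+S_t\Big),\qquad\mathrm{DReg}_x^T+\mathrm{DReg}_y^T\le\Gamma_T\Big(1+\sum_{t\le T}c_t\Big).$$

For example, if $c_s\le\delta$ in every round, the gap is at most $\Gamma_t(1/t+\delta(1+\ln t))$.

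Define the *charge* of a query as $2^{-M}+2(c_t+c_{t+1})$. Note that $2^{-M}\le1/N_L$, because $\log_2N_L=1+L(L+1)\log_2\Lambda$ and $\log_2\Lambda\le K(L+1)$.

**Lemma 9.** *A call $\mathrm{Solve}_k(\varphi,\sigma)$ with total charge $E$ returns an $(E/\sigma)$-accurate pair for $(\varphi,\lambda_k)$. The center $w$ of pass $i$ satisfies $\sigma_i\|w-z_\varphi\|\le6(2^{-M}+E')$, where $E'$ is the charge of the earlier passes.*

*Proof.* We use induction on $k$. In pass $i$, the quantity $\sigma_i\delta_j$ is at most the charge of step $j$. This follows from (7) if $k=1$, and from the induction hypothesis otherwise.

Let $E^{(i)}$ be the charge of pass $i$. Define $a_0=1$ and $a_i=a_{i-1}/4+E^{(i)}/(6\sigma_i)$. By (3) and Lemma 3(b), the center of pass $i$ is within $3a_{i-1}$ of $z_\varphi$, and its output is $a_i$-accurate. Since $\sigma_i=2\sigma_{i-1}$ and $\sigma_0\le2^{-M}$,

$$\sigma_ia_i=\tfrac12\sigma_{i-1}a_{i-1}+\tfrac16E^{(i)}\le2^{-M-i}+\tfrac16\sum_{l\le i}E^{(l)}.$$

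Both claims follow, using $E\ge2^{-M}$ for the first. ∎

**Lemma 10.** *A query at $z$ with weight $\sigma$ that starts in round $t$ of epoch $L$ satisfies $\sigma\,\mathrm{Gap}(z)\lesssim\Lambda^{3L}(1/N_L+S_t)$.*

*Proof.* At the time of the query, one call is active at each level $k=1,\dots,L$. For that call, let

- $\phi_k$ be its regularizer, and $z_k^*=z_{\phi_k}$;
- $w_k$ be the center of its current pass, and $v_k$ the proximal point from which its current step starts;
- $E_k$ be $2^{-M}$ plus the charge of its completed queries.

Then $E_1\le\dots\le E_L$, and the current pass at every level has weight at least $\sigma$. Lemmas 3(a) and 9 give

$$\sigma\|w_k-z_k^*\|,\quad\sigma\|v_k-z_k^*\|,\quad\sigma\|z_{k-1}^*-z_k^*\|\ \le\ 8\sqrt q\,E_k,$$

where the third bound is for $k\ge2$. They also give $\sigma\|z-z_1^*\|\le24\sqrt q\,E_1$. By the triangle inequality,

$$\sigma\|z_1^*-w_k\|\le8k\sqrt q\,E_k,\qquad\sigma\|v_k-w_k\|\le16\sqrt q\,E_k .$$

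Unrolling the definition of the regularizers yields

$$\nabla\phi_1(z_1^*)=\lambda_L\nabla\psi(z_1^*)+\sum_{k=2}^L\lambda_{k-1}\big(\nabla\psi(z_1^*-w_k)-\nabla\psi(v_k-w_k)\big).$$

Using $\|\nabla\psi(h)\|_*=q\|h\|$, (1), and (2), we obtain

$$\sigma\,\mathrm{Gap}(z)\lesssim q\lambda_L+q^{3/2}L\sum_{k=1}^L\lambda_{k-1}E_k. \tag{8}$$

The active call at level $k$ began fewer than $2N_k$ rounds ago. Hence $E_k\le N_k(1/N_L+4S_t)$. Moreover, $\lambda_{k-1}N_k=16r\Lambda^k\le16\Lambda^{2L}$ and $\lambda_L=16\Lambda^L/N_L$. Substituting these into (8) and using $q^{3/2}L^2\le\Lambda$ proves the lemma. ∎

*Proof of Theorem 8.* Write $\Lambda_L$ for the value of $\Lambda$ in epoch $L$, and $Q_L=2\Lambda_L^{L(L+1)}$ for its number of queries. Since $(\Lambda_{L+1}/\Lambda_L)^{L(L+1)}\le e^{3L}$,

$$2\le Q_{L+1}/Q_L\le\Lambda_{L+1}^{3(L+1)}. \tag{9}$$

Thus epoch $L$ ends in a round $\tau\le4Q_L$. Also,

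$$\sum_{t\le\tau}S_t\le(1+\ln\tau)\sum_{s\le\tau}c_s\lesssim M\sum_{s\le\tau}c_s .$$

Average Lemma 10 over the $Q_L/M^L$ queries of weight $1$. By convexity, the next base has gap $O\big(\Lambda_L^{5L}(1+\sum_{s\le\tau}c_s)/Q_L\big)$.

Now let $t$ lie in epoch $L\ge2$. By the preceding bound and (9), the current base satisfies

$$\mathrm{Gap}(b)\lesssim\Lambda_L^{8L}\,\frac{1+\sum_{s<t}c_s}{t}\le\Lambda_L^{8L}\Big(\frac1t+S_t\Big).$$

The same bound holds for $L=1$, since then $t\le4\Lambda_1^2$. Every suggestion is either $b$ or $(1-\sigma)b+\sigma z$. Convexity and Lemma 10 therefore give $\mathrm{Gap}(\hat z^{(t)})\lesssim\Lambda_L^{8L}(1/t+S_t)$.

For $L=1$, the factor $\Lambda_L^{8L}$ is $O(q^{32})$. For $L\ge2$, the inequalities $t\ge Q_{L-1}$ and $\Lambda_L\le\Lambda_{L-1}^2$ imply $L^2\ln\Lambda_L\le4\ln t$. Hence

$$L\ln\Lambda_L\le2\sqrt{\ln t\cdot\ln\Lambda_L},\qquad\ln\Lambda_L=O(\log\log(mt)).$$

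This proves the first bound. For the second, sum $\mathrm{Gap}(z^{(t)})\le\mathrm{Gap}(\hat z^{(t)})+c_t$ over $t\le T$ and absorb a factor $O(\log T)$ into $\Gamma_T$. ∎

## 6 Lower Bounds

In this section, the dynamics may be any deterministic map from the past observations of both players to a suggested profile. They may depend on $m$, $C$, and $T$. The players follow the suggestions, and only the observed utilities are corrupted.

**Theorem 11.** *Let $C\ge1$ and $T\ge1$.*

*(i) Let $m\ge32T$. Suppose that deterministic dynamics guarantee $\mathrm{Gap}(\hat z^{(t)})\le\varepsilon_t$ for all $t\le T$, in every game $A\in[-1,1]^{m\times m}$ and under every corruption of the utilities of total at most $C$. Then*

$$\varepsilon_T\Big(1+\frac1C\sum_{t\le T}\varepsilon_t\Big)^2\ge\frac1{432\ln(32T)}.$$

*(ii) For any deterministic dynamics, there are a $2\times2$ game and a corruption of total at most $C$ such that $\mathrm{DReg}_x^T+\mathrm{DReg}_y^T\ge\min\{\lfloor C/2\rfloor,T\}$.*

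To read off the exponent, take $\varepsilon_t=G(C/t)^\beta$ with $G\ge1$, $\beta\in(2/3,1)$, and $T\ge C$. Part (i) gives

$$G^3\gtrsim\frac{(1-\beta)^2(T/C)^{3\beta-2}}{\log T}.$$

For $C=1$ and $m=32T$, the factor $G$ must therefore be polynomial in $m$. This also excludes $\beta\ge1$, and completes the proof of Theorem 1.

*Proof of Theorem 11.* (i) We may assume that $\varepsilon_t\le2$ for all $t$. Set

$$W=\sum_{t\le T}\varepsilon_t,\quad N=\lceil2W/C\rceil+2,\quad d=16T,\quad H=\sqrt{2N\ln(2d)},\quad a=\frac1{2H},\quad\eta=\frac1{6N}.$$

Note that $N\le6T$. We will choose vectors $u_1,\dots,u_N,v_1,\dots,v_N\in[-1,1]^m$, supported on the first $d$ coordinates. With $u_0=a\mathbf1$, define

$$A_k=\eta\sum_{l=1}^k(u_l-u_{l-1})v_l^\top,\qquad A=A_N .$$

All entries lie in $[-\frac13,\frac13]$, and the last $m-d$ columns are zero.

*Step 1: the transcript.* We run the dynamics for $T$ rounds, in phases. At the start of phase $k$ we choose $u_k$ and $v_k$, and during the phase we answer according to $A_k$. For a round $t$ in phase $k$, let $\xi_t=\langle u_k,x^{(t)}\rangle$. A phase $k<N$ ends after the first round in which its sum of $|\xi_t|$ reaches $C/2$. Phase $N$, if it is reached, does not end. Any vectors not yet chosen are chosen after round $T$.

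We require that $u_k$ be orthogonal to $\mathbf1$, to $u_1,\dots,u_{k-1}$, and to all earlier suggestions $x^{(t)}$. We also require $\|u_k\|_2^2=d/2$. There are at most $T+N\le d/2$ linear constraints. A vertex of the corresponding section of $[-1,1]^d$ has at least $d/2$ coordinates equal to $\pm1$, so scaling it down gives such a vector.

We choose the sign of $u_k$ to minimize $\sum_{i\le d}\cosh\big(\mu\sum_{l=1}^ku_l(i)\big)$, where $\mu=H/N$. Averaging over the two signs shows that this potential grows by a factor of at most $\cosh\mu\le e^{\mu^2/2}$. Hence

$$\Big\|\sum_{l=1}^Nu_l\Big\|_\infty\le\frac{\ln(2d)}\mu+\frac{N\mu}2=H .$$

The vectors $v_k$ are chosen in the same way, using the suggestions $y^{(t)}$.

On the first $d$ coordinates, define

$$x^*=\frac1d\Big(\mathbf1+\frac1H\sum_{l=1}^Nu_l\Big),\qquad y^*=\frac1d\Big(\mathbf1+\frac1H\sum_{l=1}^Nv_l\Big),$$

and extend them by zero. These are probability vectors with $\langle u_l,x^*\rangle=\langle v_l,y^*\rangle=a$ for every $l$. In particular, $A^\top x^*=0$.

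*Step 2: the transcript is a corrupted run of $A$.* For a round $t$ in phase $k<N$, orthogonality gives

$$(A-A_k)y^{(t)}=0,\qquad(A-A_k)^\top x^{(t)}=-\eta\,\xi_t\,v_{k+1}.$$

The sum of $|\xi_t|$ over such a phase is at most $C/2+1\le3C/2$. The transcript is therefore a run of $A$ with total corruption at most $3\eta NC/2=C/4$.

*Step 3: the dynamics must advance slowly.* Among the at least $16T$ zero columns, choose $j$ with $\sum_{t\le T}y^{(t)}(j)\le1/4$. Fix a round $t$ in a phase $k<N$, and consider the game

$$A'=A-\mathrm{sign}(\xi_t)\,u_ke_j^\top\in[-1,1]^{m\times m}.$$

Suggestions made before phase $k$ are orthogonal to $u_k$, and the phase did not end before round $t$. Thus $\sum_{s<t}|\langle u_k,x^{(s)}\rangle|<C/2$. The first $t-1$ rounds are therefore also a run of $A'$, with corruption at most $C/4+C/2+1/4\le C$. The assumed guarantee applies to $A'$ and gives

$$\varepsilon_t\ge x^{*\top}A'y^{(t)}-(A'^\top x^{(t)})_j\ge-y^{(t)}(j)+|\xi_t| .$$

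Summing over these rounds gives $\sum_t|\xi_t|\le W+1/4$. The number of completed phases is thus at most $(2W+1/2)/C<N-1$. Consequently, $u_N$ is chosen after round $T$, and $\langle u_N,x^{(T)}\rangle=0$.

*Step 4: the final gap.* By Step 2, the guarantee also applies to $A$. The sum defining $A$ telescopes, so

$$\varepsilon_T\ge x^{*\top}Ay^{(T)}-x^{(T)\top}Ay^*=\eta a\langle u_0-u_N,x^{(T)}\rangle=\eta a^2=\frac1{48N^2\ln(32T)}.$$

Since $N\le3(1+W/C)$, part (i) follows.

(ii) Consider the two games $A^\pm=\pm(e_1-e_2)\mathbf1^\top$. Show both players the zero vector for the first $\min\{\lfloor C/2\rfloor,T\}$ rounds. This costs at most $2$ per round in either game, and the suggestions in the two games coincide. The gaps of any profile in $A^+$ and $A^-$ sum to $2$, so one of the two games satisfies the claim. ∎

## 7 Conclusion and Future Work

In large zero-sum games, corruption separates the worst round from the typical round. With a known budget, the optimal worst-round rate of deterministic dynamics is $(C/t)^{2/3}$. The gap averaged over rounds can be $(1+C)/t$ without knowledge of the budget. Both statements hold up to subpolynomial factors.

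Three questions remain open:

- Can the subpolynomial factors be made polylogarithmic?
- Can randomized dynamics beat the exponent $2/3$ in expectation?
- Is Theorem 8 compatible with $\sqrt C$ external regret against a deviating opponent?

## Appendix A: Additional Related Work

**Inexact iterations.** For nonexpansive maps, Bravo et al. (2019) bound the residual of the inexact Krasnosel'skii–Mann iteration at rate $t^{-1/2}$, with past errors weighted by $(t-s)^{-1/2}$. Lee (2026) obtains rate $1/t$ and weights $1/(t-s)$ for the dual Halpern iteration. That bound has the same form as Theorem 8, but it applies to the final iterate of a prescribed horizon. Applying either result to matrix games through the Euclidean resolvent introduces polynomial factors in $m$.

**Noisy feedback.** Kim and Alacaoglu (2026) prove an anytime last-iterate rate of $t^{-1/4}$ in monotone games with unbiased noise. Fiegel et al. (2026) separate last-iterate from average-iterate rates for uncoupled dynamics with bandit feedback. As in Theorem 11, their obstacle is that staying near equilibrium limits what the players can learn.

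**Techniques.** Our constructions use several existing ideas.

- A pass is an inexact proximal method in the style of Solodov and Svaiter (1999) and Nemirovski (2004).
- Recovering the utilities of an unplayed profile by linearity comes from Cai et al. (2025).
- Combining an accurate reference gradient with cheap estimates of differences appears in Carmon et al. (2019).
- Nested regularization appears in Allen-Zhu (2018) and Chen and Luo (2024), where it controls the output point rather than every query.
- The possibility of encoding messages in play was discussed by Daskalakis et al. (2011). Lemma 5 does this under corruption while staying near equilibrium in an unknown game.
- Step 1 of Theorem 11 uses the resisting oracle of Nemirovski and Yudin (1983) and the potential of Spencer (1977). Kornowski and Shamir (2025) use chain constructions for matrix games with exact feedback. The additional ingredient here is the alternative game of Step 3, which forces each link of the chain to take many rounds.

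## Appendix B: Proof of Lemma 3

Write $z^*=z_\varphi$ and $a_j=\|z_j-v_{j-1}\|$. Both kinds of steps satisfy

$$\|f_j-F(z_j)\|_*\le\rho\delta_j,\qquad\mathrm{Sub}_{\varphi_j}(z_j,f_j)\le\rho(\delta_j^2+a_j^2/4).$$

For a solver step, this is immediate. For an extragradient step, strong convexity and (1) give

$$\mathrm{Sub}_{\varphi_j}(z_j,f_j)\le\frac{\|f_j-f_j'\|_*^2}{16}\le\frac{(4a_j+8\delta_j)^2}{16}\le2a_j^2+8\delta_j^2 .$$

By optimality of $v_j$, the function $\Phi=\langle f_j,\cdot\rangle+\varphi_j$ satisfies $\Phi(v_j)\le\Phi(u)-\rho D(u,v_j)$ for all $u\in\mathcal Z$. Since $D(z_j,v_{j-1})\ge a_j^2/2$, we obtain

$$\langle f_j,z_j-u\rangle+\varphi(z_j)-\varphi(u)\le\rho\big(\delta_j^2+D(u,v_{j-1})-D(u,v_j)-a_j^2/4\big). \tag{10}$$

**(a)** Let $d_j=\sqrt{2D(z^*,v_j)}$. Then $\|v_j-z^*\|\le d_j$ and $d_0=R_0$. Take $u=z^*$ in (10). By (2), the left side is at least $-\rho\delta_j(a_j+d_{j-1})$. Rearranging gives

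$$d_j^2+\tfrac12(a_j-2\delta_j)^2\le d_{j-1}^2+2\delta_jd_{j-1}+4\delta_j^2\le(d_{j-1}+2\delta_j)^2 .$$

Hence $d_j\le R_j$ by induction, and

$$\|z_j-z^*\|\le a_j+d_{j-1}\le(1+\sqrt2)R_j\le3R_j .$$

For the bound on $z_{\varphi_j}$, replace step $j$ by a solver step with the $0$-accurate pair $(z_{\varphi_j},F(z_{\varphi_j}))$. This step has $v_j=z_{\varphi_j}$ and $R_j=R_{j-1}$.

In an extragradient step, $z_j$ does not depend on $f_j$. We may therefore apply the bound on $z_j$ with $f_j$ replaced by $F(z_j)$.

**(b)** Let $\Delta=\sum_j\delta_j$ and $R=R_n$, so that $\Delta\le R/2$. Since $F$ is linear and $\langle F(z),z\rangle=0$, we have $\sum_j\langle F(z_j),z_j-\bar z\rangle=0$. Part (a) gives $\|z_j-\bar z\|\le6R$, so

$$\sum_j\langle f_j,z_j-\bar z\rangle\ge-6\rho\Delta R .$$

Sum (10) over $j$. Use convexity of $\varphi$, the identity $D(u,v_0)=\psi(u-w)$, and $\|\bar z-w\|\le4R$. This yields

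$$\langle\bar f,\bar z-u\rangle+\varphi(\bar z)-\varphi(u)\le\frac\lambda K\big(\Delta^2+6\Delta R+\psi(u-w)\big)\le\frac\lambda K\big(18qR^2+q\|u-\bar z\|^2\big).$$

Let $u$ maximize the left side, and call the maximum $V=\mathrm{Sub}_\varphi(\bar z,\bar f)$. The left side is $\lambda$-strongly concave and vanishes at $\bar z$, so $\|u-\bar z\|^2\le2V/\lambda$. Since $K\ge4q$,

$$V\le\frac{36q\lambda R^2}{K}\le\lambda\Big(\frac R{12\sqrt q}\Big)^2\le\lambda\Big(\frac{\|w-z^*\|}{12}+\frac\Delta6\Big)^2 .$$

Finally, $\|\bar f-F(\bar z)\|_*\le\rho\Delta/n=\lambda\Delta/K\le\lambda\Delta/6$. ∎
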